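\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thrm}{Theorem}
\newtheorem{prte}[thrm]{Proposition}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\KL}{KL}

\title{Multiple Fisher tests against arbitrary alternatives\\ when the variance is unknown: a cubic law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=f+\sigma\epsilon$ be observed in $\R^n$, with $\sigma$ unknown, and let $\tau$ be the share of the variance due to $f$. Take any test of $f=0$ designed for Gaussian errors. We prove that there is a Bonferroni family of Fisher tests on linear subspaces with the following property. If the given test detects a direction at strength $\tau$, then a single member of the family detects it at strength $n^{o(1)}(\tau+n\tau^3)$, provided this number is smaller than one. The family keeps its level and power for all errors satisfying a Hanson--Wright inequality with a given constant. The term $n\tau^3$ is sharp: for every $\tau$ between $n^{-1/2}$ and $n^{-1/3}$ there is an alternative on which it is paid by every test that is valid under i.i.d.\ subgaussian errors. The upper bound extends to regression on Gaussian covariates with unknown covariance, the subspaces then depending on the design. The families are shown to exist and may be exponentially large. The proof rests on an entropy bound for Gaussian perturbations of Hanson--Wright vectors.
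\end{abstract}

\noindent\textbf{Key-words:} Linear regression, unknown variance, multiple testing, minimax separation rate, Hanson--Wright inequality, entropy.

\section{Introduction}

Suppose that we observe $n$ independent copies of $(Y,X)$, where
\begin{equation}\label{random}
Y=\sum_{i=1}^p\theta_iX_i+\epsilon ,
\end{equation}
$X\sim\mathcal N(0,\Sigma)$, and $\epsilon$ is centered Gaussian and independent of $X$. To test $\theta=0$, Verzelen and Villers \cite{VV} run a Fisher test on each model of a collection and combine these tests with Bonferroni weights. Baraud, Huet and Laurent \cite{BHL} had done so in fixed design. The procedure needs neither $\Sigma$ nor the variance. It is proved in \cite{VV} to be rate optimal, in certain ranges, against sparse vectors and ellipsoids. For equicorrelated covariates the natural collection fails, and optimality is restored by adding one synthetic covariate. The case where neither $\Sigma$ nor $\var(Y)$ is known is left open.

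These examples raise a general question. If the alternative is arbitrary and the variance unknown, how much can be lost by looking for each signal with one Fisher test from a well chosen list?

\subsection{Presentation of the main results}

Conditionally on the covariates, (\ref{random}) is a fixed design model
\begin{equation}\label{fixed}
Y=f+\sigma\epsilon\in\R^n .
\end{equation}
We measure the signal by its \emph{strength} $\tau=|f|^2/(|f|^2+n\sigma^2)$. When $\sigma$ is known, the statistic $|Y|^2$ detects every signal with $\tau\gg n^{-1/2}$. When $\sigma$ is unknown this statistic is useless. The range $\tau\gg n^{-1/2}$ then becomes a new problem, in which a test may exploit any departure of $Y$ from normality. This range is our main concern.

Theorem \ref{main} compares an arbitrary test with a family of Fisher tests. Whatever the former detects at strength $\tau$, one member of the latter detects at strength
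\begin{equation}\label{law}
n^{o(1)}\,(\tau+n\tau^3),
\end{equation}
as long as (\ref{law}) is less than one. Nothing is assumed about the alternative.

Our Fisher tests only use the concentration of quadratic forms of $\epsilon$. Hence (\ref{law}) also bounds, for every cone of alternatives, the price of giving up the normality of the errors (Corollary \ref{rates}). Proposition \ref{sharp} shows that the cubic term is necessary throughout $n^{-1/2}\le\tau\le n^{-1/3}$, for all tests that are valid under i.i.d.\ subgaussian errors. In terms of exponents, a Gaussian minimax rate $n^{-\beta}$ is preserved if $\beta\geq1/2$. If $1/3<\beta<1/2$, it becomes at worst $n^{1-3\beta}$, and this worst case occurs.

Theorem \ref{design} carries the upper bound over to model (\ref{random}), for an arbitrary family of pairs $(\Sigma,\theta)$ and without knowledge of $\Sigma$ or $\var(Y)$.

The results have three limitations. Our models are general subspaces of $\R^n$, not subsets of covariates. The collection depends on the competing test, and no efficient construction is claimed. Sharpness is proved in fixed design only.

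\subsection{Earlier work}

Minimax rates for sparse alternatives in model (\ref{random}) were obtained in \cite{ITV,V12,CCCTW}, and the first two papers show that ignoring the variance can change them. In model (\ref{fixed}) with unknown variance, Carpentier and Verzelen \cite{CV} detect moderately sparse signals through a fourth moment. Comminges \emph{et al.} \cite{CCNT} show that sparse estimation rates differ between Gaussian and unknown subgaussian noise. The example in Proposition \ref{sharp} is in the spirit of these two papers.

Arbitrary alternatives have been studied when the noise law is known. Addario-Berry \emph{et al.} \cite{ABDL} give general bounds. Elimelech and Huleihel \cite{EH} show that a few simple statistics locate the detection threshold of arbitrary planted subgraphs in dense random graphs. Zheng and Wang \cite{ZW} characterize the Gaussian detection radius of any set of directions, up to constants, by optimizing a second moment over priors. These works do not treat an unknown variance.

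Our main tool, Theorem \ref{entropy}, says that a relative entropy decays like $\tau^3$. For a fixed measure with two Gaussian moments, such a decay as $\tau\to0$ is known \cite{CNW}. What we need is its dependence on $n$, under an assumption on quadratic forms alone. The proof borrows two ideas. The principle that slow growth forces low order structure comes from the theory of coarse thresholds \cite{Fri}. Following a Hessian along the heat flow through its third order tensor comes from stochastic localization \cite{Eld}.

\subsection{Organization of the paper}

Section \ref{approach} sets up the problem and states the entropy bound. Section \ref{procedure} defines the procedure and compares it with arbitrary tests. Minimax rates are discussed in Section \ref{minimax} and random designs in Section \ref{unknown}. The proofs are in Sections \ref{proof1} and \ref{proof2} and in the Appendix.

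\section{Description of the approach}\label{approach}

\subsection{Directions and Fisher statistics}

The \emph{direction} of $f\neq0$ is $z=\sqrt n f/|f|$. It lies on the sphere $\mathbb S$ of radius $\sqrt n$. Up to a scale factor, (\ref{fixed}) reads
\begin{equation}\label{normal}
Y=\sqrt\tau\,z+\sqrt{1-\tau}\,\epsilon .
\end{equation}
Let $\P_{z,\tau}$ be the law of (\ref{normal}) for standard Gaussian errors, and let $\P_0=\mathcal N(0,I_n)$. Competing tests are evaluated under these laws only. They may therefore know the total variance, as in the lower bounds of \cite{VV}.

Let $S$ be a subspace of dimension $D\in\{1,\ldots,n-1\}$, with orthogonal projection $\Pi_S$. Put $d_S=D\wedge(n-D)$ and
\[
\Delta_S(y)=n\frac{|\Pi_Sy|^2}{|y|^2}-D,\qquad \pen(S,u)=\sqrt{d_Su}+u,
\]
with $\Delta_S(0)=0$. The Fisher statistic of the model $S$ is an increasing function of $\Delta_S(Y)$. Note that $\Delta_{S^\perp}=-\Delta_S$.

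\subsection{Notations}

Throughout, $n\ge3$ and
\[
\Lambda=\exp\sqrt{\log n\,\log\log n}=n^{o(1)} .
\]
The letter $L$ stands for a universal constant and $L(\cdot)$ for a constant depending only on its arguments. Both may change at each occurrence. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The vector $\xi$ has the standard Gaussian law $\gamma$ on $\R^n$ and is independent of the variables it is added to. Relative entropy is denoted by $\KL$ and mutual information by $I(\cdot\,;\cdot)$.

\subsection{Principle of the proof}

Suppose that a set of directions cannot be handled by a weighted list of Fisher tests. A greedy argument then yields a random direction $z$ in this set that no Fisher statistic sees, in the following sense.

\medskip\noindent
$(H_K)$\quad For every orthogonal projection $\Pi$, of rank $D$, and every $u\geq1$,
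\[
\P\left(\big||\Pi z|^2-D\big|\geq K(\sqrt{Du}+u)\right)\leq2e^{-u}.
\]
The next theorem says that such a direction is hard to see for every test.

\begin{thrm}\label{entropy}
There is a universal constant $L_*$ such that, if a random vector $z\in\mathbb S$ satisfies $(H_K)$ with $K\geq1$, then
\[
\KL\big(\mathrm{Law}(\sqrt\tau z+\sqrt{1-\tau}\,\xi)\,\|\,\gamma\big)\leq1+\Lambda^{L_*}Kn\tau^3
\qquad\text{for all } 0<\tau\leq\frac1{K\Lambda^{L_*}} .
\]
\end{thrm}

For $K$ of order one, $n\tau^3$ is the order of the entropy for a vector with independent skewed coordinates. Here neither independence nor any control of cubic or higher forms is assumed. The proof has two steps. Convexity of the log-likelihood bounds the entropy by about $n/K^2$ at strength about $1/K$. An information argument then shows that the entropy decreases cubically below that strength.

\section{The testing procedure}\label{procedure}

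\subsection{Description of the procedure}

Let $\cE(\varsigma)$ be the set of laws of $\epsilon\in\R^n$ such that, for all symmetric $A\ne0$ and all $u\geq1$,
\begin{equation}\label{HW}
\P\left(|\epsilon^tA\epsilon-\tr A|\geq\varsigma(|A|\sqrt u+\|A\|u)\right)\leq2e^{-u}.
\end{equation}
The coordinates may be dependent. By the Hanson--Wright inequality \cite{RV}, there is a universal $\varsigma_0\geq1$ such that $\cE(\varsigma_0)$ contains all vectors with independent coordinates of variance one satisfying $\E e^{\lambda\epsilon_i}\leq e^{2\lambda^2}$ for all $\lambda\in\R$. We fix $\varsigma\geq\varsigma_0$.

\begin{prte}\label{single}
There are constants $L_0\leq L_1$, depending only on $\varsigma$, such that the following holds for all errors in $\cE(\varsigma)$, all $\sigma>0$, all $S$ and all $u\geq1$.
\begin{enumerate}
\item If $f=0$, then $\P[\Delta_S(Y)\geq L_0\pen(S,u)]\leq4e^{-u}$.
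\item If $\tau\Delta_S(z)\geq L_1\pen(S,u)$, then $\P[\Delta_S(Y)\geq L_0\pen(S,u)]\geq1-8e^{-u}$.
\end{enumerate}
\end{prte}

A \emph{collection} is a finite family $\{(S_m,\alpha_m),\ m\in\cM\}$ of subspaces and positive weights with $\sum_m\alpha_m\leq\alpha$. The Fisher test $\phi_m$ rejects when
\[
\Delta_{S_m}(Y)\geq L_0\pen\big(S_m,\log(4/\alpha_m)\big),
\]
and $T_\alpha$ rejects when some $\phi_m$ does. By Proposition \ref{single}, $T_\alpha$ has level $\alpha$ for every $\sigma$ and all errors in $\cE(\varsigma)$. Moreover, $\phi_m$ has power at least $1-\delta$ as soon as
\begin{equation}\label{cover}
\tau\Delta_{S_m}(z)\geq L_1\pen\Big(S_m,\log\frac8{\alpha_m\delta}\Big).
\end{equation}
Our thresholds are at least the exact Fisher quantiles used in \cite{BHL,VV}. The lower bounds on power below therefore also hold with those quantiles.

\subsection{Power of the test}

\begin{thrm}\label{main}
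Let $\alpha,\delta,\kappa\in(0,1)$, and let $\psi$ be any test on $\R^n$. There is a collection with the following property. Let $(z,\tau)\in\mathbb S\times(0,1)$ satisfy
\[
\P_{z,\tau}(\psi=1)-\P_0(\psi=1)\geq\kappa
\qquad\text{and}\qquad
\bar\tau:=L(\alpha,\delta,\kappa,\varsigma)\,\Lambda^L\,(\tau+n\tau^3)<1 .
\]
Then (\ref{cover}) holds at $(z,\bar\tau)$ for some $m\in\cM$. In particular, the single test $\phi_m$ has power at least $1-\delta$ against every signal of direction $z$ and strength at least $\bar\tau$, for all errors in $\cE(\varsigma)$.
\end{thrm}

One collection serves all pairs $(z,\tau)$. Thus, if $\psi$ adapts to several alternatives with different rates, so does $T_\alpha$, with the loss (\ref{law}) on each of them.

\section{Minimax rates of testing}\label{minimax}

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$, and a cone $\cC\subset\R^n\setminus\{0\}$. Call $t\in(0,1)$ achievable if, under Gaussian errors, some test has level $\alpha$ for all $\sigma$ and power at least $1-\delta$ at all $(f,\sigma)$ with $f\in\cC$ and strength at least $t$. Let $\tau_G(\cC)$ be the infimum of the achievable $t$, with $\inf\varnothing=1$. Define $\tau_\varsigma(\cC)$ in the same way, with level and power required for all errors in $\cE(\varsigma)$. Applying Theorem \ref{main} with $\kappa=1-\alpha-\delta$ and letting $\tau$ decrease to $\tau_G(\cC)$ gives the following.

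\begin{cor}\label{rates}
For every cone $\cC$,
\[
\tau_G(\cC)\leq\tau_\varsigma(\cC)\leq L(\alpha,\delta,\varsigma)\,\Lambda^L\big(\tau_G(\cC)+n\,\tau_G(\cC)^3\big).
\]
\end{cor}

To see that the cubic term is needed, consider the cones of skewed vectors
\[
\cC_k=\Big\{f\neq0:\ \sum_if_i^3\geq\frac{|f|^3}{2\sqrt k},\quad
\max_i|f_i|\leq\frac{3|f|}{\sqrt k},\quad \Big|\sum_if_i\Big|\leq k^{1/6}|f|\Big\}.
\]

\begin{prte}\label{sharp}
If $L(\alpha,\delta)\leq k\leq n$, then
\[
\tau_G(\cC_k)\leq L(\alpha,\delta)\Big(\frac k{n^2}\Big)^{1/3}
\qquad\text{and}\qquad \tau_\varsigma(\cC_k)\geq\frac k{3n}.
\]
The second bound holds even if the level is only required for i.i.d.\ errors in $\cE(\varsigma_0)$, and the power only for Gaussian errors.
\end{prte}

For $\sqrt n\leq k\leq n$, Corollary \ref{rates} shows that both bounds are tight up to a factor $n^{o(1)}$. Taking $k=n^{2-3\beta}$ with $1/3\leq\beta\leq1/2$, we get
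\[
\tau_G(\cC_k)=n^{-\beta+o(1)},\qquad \tau_\varsigma(\cC_k)=n^{1-3\beta+o(1)} .
\]
Hence the exponents in Theorem \ref{main} and Corollary \ref{rates} cannot be improved.

\section{Random design with unknown covariance}\label{unknown}

We return to model (\ref{random}), with data $({\bf Y},{\bf X})$. The strength of $\theta$ is now $\theta^t\Sigma\theta/\var(Y)$. Let $\P_{\Sigma,\theta}$ be the law of the data when $\var(Y)=1$. We take $\varsigma=\varsigma_0$ and let the collection depend on ${\bf X}$. Under the null hypothesis ${\bf Y}$ is independent of ${\bf X}$, so $T_\alpha$ has level $\alpha$ whatever $\Sigma$ and $\var(Y)$.

\begin{thrm}\label{design}
Let $\alpha,\delta\in(0,1)$, let $p\geq1$, and let $\psi({\bf Y},{\bf X})$ be any test. There is a collection, depending measurably on ${\bf X}$ and on no unknown parameter, with the following property. Suppose that
\[
\P_{\Sigma,0}(\psi=1)+\P_{\Sigma,\theta}(\psi=0)\leq\delta/8,
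\]
and put $\tau=\theta^t\Sigma\theta$. Let the data be generated with covariance $\Sigma$, coefficients $\lambda\theta$ for some $\lambda>0$, and any noise variance. If their strength is at least
\[
L(\alpha,\delta)\,\Lambda^L(\tau+n\tau^3),
\]
then there is an index $m$, determined by $({\bf X},\Sigma,\theta)$, such that $\phi_m$ rejects with probability at least $1-\delta$.
\end{thrm}

The bound does not involve $p$ or the spectrum of $\Sigma$. One may take for $\psi$ a minimax test, with total error $\delta/8$, over any family of pairs $(\Sigma,\theta)$. If the corresponding rate is at most $n^{-1/2}$, Fisher tests attain it up to a factor $n^{o(1)}$. We do not know whether the cubic term is necessary for Gaussian covariates.

\section{Proof of Theorem \ref{entropy}}\label{proof1}

Write $Y_\tau=\sqrt\tau z+\sqrt{1-\tau}\,\xi$. Let $a_\tau$ be the gradient of the logarithm of its density with respect to $\gamma$, and set
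\[
\cH(\tau)=\KL(\mathrm{Law}(Y_\tau)\|\gamma),\qquad \cJ(\tau)=\E|a_\tau(Y_\tau)|^2 .
\]
We couple these vectors as a Markov chain by $Y_{t\tau}=\sqrt t\,Y_\tau+\sqrt{1-t}\,\xi$, $0<t<1$. We use the following standard facts on the Ornstein--Uhlenbeck semigroup \cite[Chapter 5]{BGL}.
\begin{itemize}
\item[(F1)] Relative entropy with respect to $\gamma$ is at most half the relative Fisher information. In particular $\cH\leq\cJ/2$.
\item[(F2)] Replacing any random vector $Y'$ by $\sqrt tY'+\sqrt{1-t}\,\xi$ multiplies its relative entropy with respect to $\gamma$ by at most $t$.
\item[(F3)] $a_{t\tau}(Y_{t\tau})=\sqrt t\,\E[a_\tau(Y_\tau)\mid Y_{t\tau}]$, so that $\cJ(\tau)/\tau$ is nondecreasing.
\item[(F4)] $\cH'(\tau)=\cJ(\tau)/(2\tau)$. With (F3), this gives $\cJ(\tau/2)\leq2\cH(\tau)$.
\end{itemize}
Put $s=\tau/(1-\tau)$ and $w=(z-\sqrt\tau Y_\tau)/\sqrt{1-\tau}=\sqrt{1-\tau}\,z-\sqrt\tau\,\xi$. Differentiating the density of $Y_\tau$ gives
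\begin{equation}\label{score}
a_\tau(Y_\tau)=\sqrt s\,\E[w\mid Y_\tau],\qquad
\nabla a_\tau(Y_\tau)=s\,\E[ww^t\mid Y_\tau]-sI_n-a_\tau a_\tau^t(Y_\tau).
\end{equation}
In particular $\cJ(\tau)\leq sn$. This proves the theorem for bounded $n$, by choosing $\Lambda^{L_*}\geq n$. From now on, $n$ is larger than a universal constant.

\begin{lemma}\label{tilt}
Suppose that $P(\zeta\geq K(\sqrt{Du}+u))\leq6e^{-u}$ for all $u\geq1$. Then every probability $Q$ satisfies $\E_Q\zeta\leq K(\sqrt{Dv}+v)$, where $v=2\KL(Q\|P)+4$.
\end{lemma}

\begin{proof}
Define $V\geq0$ by $K(\sqrt{DV}+V)=\zeta_+$. Then $P(V\geq u)\leq6e^{-u}$ for all $u\geq0$, so $\E_Pe^{V/2}\leq7$. The entropy inequality gives $\E_QV\leq2(\KL(Q\|P)+\log7)\leq v$. We conclude by Jensen's inequality.
\end{proof}

\subsection{Smoothing a convex function}

In this subsection, $g:\R^n\to\R$ is smooth and convex, its derivatives of every positive order are bounded, and $\tr\nabla^2g\leq n$.

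\begin{lemma}\label{third}
$|\E\nabla^3g(\xi)|^2\leq L(\log n)^7\big(|\E\nabla^2g(\xi)|^2+1/n\big)$.
\end{lemma}

\begin{proof}
Let $H=\nabla^2g(\xi)\succeq0$, $C=\E H$, $T=\E\nabla^3g(\xi)$ and $Q=\E\nabla^4g(\xi)$. The tensors $T$ and $Q$ are symmetric. Gaussian integration by parts gives
\begin{equation}\label{ibp}
T_{ijk}=\E[H_{jk}\xi_i],\qquad Q_{ijkl}=\E[H_{ij}(\xi_k\xi_l-\delta_{kl})].
\end{equation}

\textbf{Reduction to blocks.} Assume $T\neq0$. Let $U=T/|T|$ and $R_{ii'}=\sum_{jk}U_{ijk}U_{i'jk}$, so that $\tr R=1$. Let $\Pi_a$ be the spectral projection of $R$ for $(2^{-a-1},2^{-a}]$. Its rank is at most $2^{a+1}$. Put $U^{abc}=(\Pi_a\otimes\Pi_b\otimes\Pi_c)U$ and $\ell=\lceil\log_2(6n)\rceil$. Then
\[
\sum_{0\le a,b,c<\ell}\langle T,U^{abc}\rangle=|T|\sum_{0\le a,b,c<\ell}|U^{abc}|^2\geq|T|(1-3n2^{-\ell})\geq|T|/2 .
\]
By symmetry, it suffices to prove, for $W=U^{abc}$ with $a\leq b\leq c$, that
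\begin{equation}\label{block}
\langle T,W\rangle^2\leq L\log n\,(|C|+1/n)^2 .
\end{equation}
We have $|W|\leq1$ and, for every unit vector $x$,
\begin{equation}\label{marg}
|W(x,\cdot,\cdot)|^2\leq2^{-a},\qquad|W(\cdot,x,\cdot)|^2\leq2^{-b},\qquad|W(\cdot,\cdot,x)|^2\leq2^{-c}.
\end{equation}

\textbf{Use of convexity.} Let $B_{jk}=\sum_iW_{ijk}\xi_i$, so that $B=\Pi_bB$. Since $H\succeq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\langle T,W\rangle^2=(\E\tr BH)^2\leq\tr(C\Pi_b)\,\E\tr(HB^tB)\leq2^{(b+1)/2}|C|\,\E\tr(HB^tB).
\end{equation}
Let $V_k=(W_{ijk})_{i,j}$ and $Z=\sum_{kl}(\xi_k\xi_l-\delta_{kl})V_kV_l^t$. By (\ref{ibp}) and the symmetry of $Q$,
\begin{equation}\label{swap}
\E\tr(HB^tB)=\sum W_{ijk}W_{i'jl}\,(Q_{klii'}+\delta_{ii'}C_{kl})\leq\E\tr(HZ)+2^{-c/2}|C| .
\end{equation}
For the last term we used that the positive semidefinite matrix $(\sum_{ij}W_{ijk}W_{ijl})_{k,l}$ has trace at most $1$ and norm at most $2^{-c}$.

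\textbf{The norm of $Z$.} Let $q=2\log n$. We claim that
\begin{equation}\label{chaos}
(\E\|Z\|^q)^{1/q}\leq Lq\,2^{-(a+b)/2}.
\end{equation}
We use the noncommutative Khintchine inequality, which follows from \cite[Theorem 1.5]{Tro}: for matrices $M_k$ with at most $n^2$ rows and columns,
\[
\Big(\E\Big\|\sum_k\xi_kM_k\Big\|^q\Big)^{1/q}\leq L\sqrt q\,
\Big(\Big\|\sum_kM_kM_k^t\Big\|\vee\Big\|\sum_kM_k^tM_k\Big\|\Big)^{1/2}.
\]
Put $A_{kl}=V_kV_l^t$, and let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality we may replace $\delta_{kl}$ by $\xi'_k\xi'_l$ in $Z$. After rotating $(\xi,\xi')$ by $\pi/4$, it is enough to bound $2\|\sum_{kl}\xi_k\xi'_lA_{kl}\|$. Apply the Khintchine inequality in $\xi$. The two resulting terms are the norms of a block row and a block column that are linear in $\xi'$, and we apply it again to each. As $A_{lk}=A_{kl}^t$, the left side of (\ref{chaos}) is at most $Lq$ times the largest of
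\[
\Big\|\sum_{kl}A_{kl}A_{kl}^t\Big\|^{1/2},\qquad\big\|[A_{kl}]_{k,l}\big\|,\qquad\big\|[A_{lk}]_{k,l}\big\|,
\]
where brackets denote block matrices. By (\ref{marg}), $\sum_kV_kV_k^t\preceq2^{-a}I_n$ and $\sum_kV_k^tV_k\preceq2^{-b}I_n$. So the first quantity is at most $2^{-(a+b)/2}$ and the second at most $2^{-b}$. For the third, take arrays $x=(x_{ik})$ and $y=(y_{i'l})$. The associated bilinear form is
\[
\sum_{i,i',j}\Big(\sum_kW_{i'jk}x_{ik}\Big)\Big(\sum_lW_{ijl}y_{i'l}\Big)\leq2^{-c}|x||y|,
\]
by Cauchy--Schwarz and (\ref{marg}). Since $a\leq b\leq c$, this proves (\ref{chaos}).

\textbf{Conclusion.} Let $t$ be $e$ times the right side of (\ref{chaos}). Then $\E[\|Z\|\mathbf 1_{\|Z\|>t}]\leq te^{-q}=t/n^2$. Since $Z=\Pi_aZ\Pi_a$ and $\tr H\leq n$,
\[
\E\tr(HZ)\leq t\tr(C\Pi_a)+t/n\leq Lq\,2^{-b/2}(|C|+1/n).
\]
Together with (\ref{cs}) and (\ref{swap}), this gives (\ref{block}).
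\end{proof}

\begin{lemma}\label{smooth}
Let $g_t(y)=\E g(y+\sqrt{1-t}\,\xi)$, and let $N_0=(\log n)^8$. For $t=1/N_0$ and every $x\in\R^n$,
\[
\E|\nabla g_t(x+\sqrt t\,\xi)|^2\leq|\nabla g_0(x)|^2+|\nabla^2g_0(x)|^2+1/n .
\]
\end{lemma}

\begin{proof}
Let $\varphi_j(t)=\E|\nabla^jg_t(x+\sqrt t\,\xi)|^2$. The heat equation gives $\varphi_j'=\varphi_{j+1}$. For $t\leq1/2$, apply Lemma \ref{third} to the functions $g(y+\sqrt{1-t}\;\cdot)$ and average over $y=x+\sqrt t\,\xi$. As $n$ is large, we get $\varphi_2'\leq N_0(\varphi_2+1/n)$. Hence $\varphi_2\leq e(\varphi_2(0)+1/n)$ on $[0,1/N_0]$. It remains to integrate $\varphi_1'=\varphi_2$.
\end{proof}

\subsection{The entropy at strength about $1/K$}

\begin{lemma}\label{top}
Let $s_1=1/(K\Lambda^6)$ and $\tau_1=s_1/(1+s_1)$. Under $(H_K)$, $\cH(\tau_1)\leq3+n/K^2$.
\end{lemma}

\begin{proof}
Let $\bar z$ equal $z$ or $0$ according to an independent fair coin. For $0<s\leq1$, let $x=\sqrt s\,\bar z$, $G=x+\xi$ and $q(s)=\E|\E[x\mid G]|^2$. Put $\ell_x(y)=e^{\langle x,y\rangle-|x|^2/2}$ and $g(y)=\log\E\ell_x(y)$. The gradient and Hessian of $g$ at $y$ are the mean and covariance of $x$ given $G=y$. Thus Lemma \ref{smooth} applies to $g$. Assume that $\varepsilon:=sK\leq\Lambda^{-3}$.

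\textbf{A second copy of the signal.} Given $G$, draw $x'$ from the conditional law of $x$, independently of $x$. Then $\E\langle x,x'\rangle=q(s)$. The atom at zero gives $e^g\geq1/2$. So the density of $(x,x')$ with respect to the product of its marginals is
\[
\int\ell_x\ell_{x'}e^{-g}\,d\gamma\leq2e^{\langle x,x'\rangle},
\]
and $I(x;x')\leq q(s)+\log2$. Let $v=2\KL(\mathrm{Law}(x'\mid x)\|\mathrm{Law}(x'))+4$. Then $\E v\leq6(q(s)+1)$.

Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of $M=\E[x'x'^t\mid x]$. The upper tail bound in $(H_K)$ also holds for $\bar z$, so Lemma \ref{tilt} gives
\[
\mu_1+\cdots+\mu_D\leq sD+\varepsilon(\sqrt{Dv}+v)\qquad\text{for all }D.
\]
Hence $\sum_{j\leq v}\mu_j\leq3\varepsilon v$, and $\mu_j\leq s+2\varepsilon\sqrt{v/j}$ for $j>v$.

Put $b=\nabla g_0(x)$ and $C=\nabla^2g_0(x)=\E[\nabla g(x+\xi)\xi^t\mid x]\succeq0$. By Bessel's inequality,
\[
M=\E\big[\nabla^2g(G)+\nabla g(G)\nabla g(G)^t\mid x\big]\succeq C+C^2+bb^t .
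\]
So $|b|^2\leq\mu_1$, and the square of the $j$th eigenvalue of $C$ is at most $\mu_j\wedge\mu_j^2$. Therefore $|b|^2+|C|^2\leq6\varepsilon v+2ns^2+8\varepsilon^2v\log n$. As $\varepsilon\log n\leq1$,
\begin{equation}\label{low}
\E(|b|^2+|C|^2)\leq L\varepsilon(q(s)+1)+2ns^2 .
\end{equation}

\textbf{Growth of $q$.} Let $t=1/N_0$ and $\hat b=\nabla g_t(x+\sqrt t\,\xi)$. Then $\E[\hat b\mid x]=b$, so $\E\langle x,\hat b\rangle=q(s)$. Also $\hat b$ is a function of $\sqrt{N_0s}\,\bar z+\xi$. By Cauchy--Schwarz, Lemma \ref{smooth} and (\ref{low}),
\[
q(s)^2\leq\frac{q(N_0s)}{N_0}\,\E|\hat b|^2\leq\frac{q(N_0s)}{N_0}\big(L\varepsilon(q(s)+1)+2ns^2+1/n\big).
\]
Suppose that $q(s)\geq1+\Lambda^3ns^2$. Then the last bracket is at most $Lq(s)/\Lambda^3$, and so $q(N_0s)\geq\Lambda^3q(s)$. Since $\Lambda^3\geq N_0^2$, the supposition holds again at $N_0s$.

If it held at $s_1$, we could iterate $k$ times, where $N_0^{k-1}\leq\Lambda^3<N_0^k$. This would give
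\[
q(N_0^ks_1)\geq\Lambda^{3k}\geq\exp\big(9\log^2\Lambda/\log N_0\big)=n^{9/8}.
\]
But $N_0^ks_1\leq1$, so the left side is at most $n$. Hence $q(s_1)\leq1+\Lambda^3ns_1^2\leq1+n/K^2$.

\textbf{Back to $\cH$.} At $s=s_1$, (F1) gives $\KL(\mathrm{Law}(G)\|\gamma)\leq q(s_1)/2$. The coin carries at most $\log2$ of information on $G$. So the law $P$ of $\sqrt{s_1}z+\xi$ satisfies $\KL(P\|\gamma)\leq q(s_1)+2\log2$. Among the laws $\mathcal N(0,cI_n)$, the relative entropy of $P$ is smallest for $c=1+s_1$. For this $c$ it equals $\cH(\tau_1)$.
\end{proof}

\subsection{Cubic decay}

Let $F$ be a square integrable function of a random vector $Y$, with values in a Euclidean space. We call $F$ \emph{$(\eta,R)$-diffuse} if every random variable $U$, jointly distributed with $Y$, satisfies
\[
\E\big|\E[F(Y)\mid U]\big|^2\leq\eta\,\big(I(U;Y)+R\big).
\]
The next lemma says that noise contracts a diffuse function almost as it contracts a centered function of a Gaussian vector.

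\begin{lemma}\label{mixing}
Let $Y=\sqrt t\,Y'+\sqrt{1-t}\,\xi$ and $h=\KL(\mathrm{Law}(Y')\|\gamma)$. If $F(Y)$ is $(\eta,R)$-diffuse and $\nu=\E|F(Y)|^2$, then
\[
\E\big|\E[F(Y)\mid Y']\big|^2\leq3t\nu+\sqrt{6\eta\nu(th+R)} .
\]
\end{lemma}

\begin{proof}
Let $F_1(Y')=\E[F(Y)\mid Y']$ and $F_2(Y)=\E[F_1(Y')\mid Y]$, with second moments $\nu_1$ and $\nu_2$. By data processing, $F_1(Y')$ is also $(\eta,R)$-diffuse. Set $U=\eta^{-1/2}F_1(Y')+W$, where $W$ is an independent standard Gaussian vector. Then $I(U;Y')\leq\nu_1/(2\eta)$. Applying (F2) conditionally on $U$,
\[
\iota:=I(U;Y)\leq\E\KL(\mathrm{Law}(Y\mid U)\|\gamma)\leq t\big(I(U;Y')+h\big)\leq\frac{t\nu_1}{2\eta}+th .
\]
Given $U$, draw $(\tilde Y,\tilde W)$ from the conditional law of $(Y',W)$, independently of $Y$. Then $U=\eta^{-1/2}F_1(\tilde Y)+\tilde W$ and $I((\tilde Y,\tilde W);Y)\leq\iota$. Computing $\E[U\mid Y]$ from the two expressions for $U$ gives
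\[
F_2(Y)=\E[F_1(\tilde Y)\mid Y]+\sqrt\eta\,\E[\tilde W\mid Y].
\]
The first term has second moment at most $\eta(\iota+R)$, by diffuseness. Since $\tilde W$ is standard Gaussian, the entropy inequality gives $\E|\E[\tilde W\mid Y]|^2\leq2\iota$. Hence
\[
\nu_2\leq6\eta\iota+2\eta R\leq3t\nu_1+6\eta(th+R).
\]
Finally $\nu_1=\E\langle F(Y),F_2(Y)\rangle\leq\sqrt{\nu\nu_2}$. Solving this quadratic inequality in $\nu_1$ gives the result.
\end{proof}

\begin{lemma}\label{diffuse}
Assume $(H_K)$ and $\tau\leq\tau_1/2$. Then $a_\tau(Y_\tau)$ and $F(Y_{2\tau}):=\E[\nabla a_\tau(Y_\tau)\mid Y_{2\tau}]$ are both $(\eta,R)$-diffuse, with $\eta=L\Lambda^{-6}\log n$ and $R=1+\cJ(\tau)$. Moreover, $\E|F(Y_{2\tau})|^2\leq2\cJ(\tau)$.
\end{lemma}

\begin{proof}
Write $a=a_\tau(Y_\tau)$, take $s$ and $w$ as in (\ref{score}), and put $\varepsilon=sK\leq\Lambda^{-6}$. For a projection $\Pi$ of rank $D$,
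\[
|\Pi w|^2-D=(1-\tau)(|\Pi z|^2-D)+\tau(|\Pi\xi|^2-D)-2\sqrt{\tau(1-\tau)}\,\langle\Pi z,\xi\rangle .
\]
Outside an event of probability $6e^{-u}$, the three terms are bounded in absolute value by $K$, $2$ and $2\sqrt K$ times $\sqrt{Du}+u$. This follows from $(H_K)$ and the usual $\chi^2$ and Gaussian tail bounds, using $|\Pi z|^2\leq2K(D+u)$ for the third term. So Lemma \ref{tilt} applies to $\big||\Pi w|^2-D\big|$, with constant $5K$.

Let $U$ be jointly distributed with $Y_\tau$. Given $Y_\tau$, draw $w'$ from the conditional law of $w$, independently of $U$. Put
\[
\Gamma=s\,\E[w'w'^t\mid U],\qquad A=\E[aa^t\mid U],\qquad v=2\KL(\mathrm{Law}(w'\mid U)\|\mathrm{Law}(w))+4 .
\]
Then $A\preceq\Gamma$, $\E\tr A=\cJ(\tau)$ and $\E v\leq2I(U;Y_\tau)+4$. For all projections $\Pi$, of rank $D$,
\begin{equation}\label{traces}
|\tr\Pi(\Gamma-sI_n)|\leq5\varepsilon(\sqrt{Dv}+v),\qquad\tr\Pi A\leq11\varepsilon(D\vee v).
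\end{equation}
In particular $|\E[a\mid U]|^2\leq\|A\|\leq11\varepsilon v$. This proves the claim for $a$.

Now let $U$ be jointly distributed with $Y_{2\tau}$. Generate $Y_\tau=(Y_{2\tau}+\xi)/\sqrt2$ with $\xi$ independent of both, so that $I(U;Y_\tau)\leq I(U;Y_{2\tau})$. Since $F=\sqrt2\,\E[a\xi^t\mid Y_{2\tau}]$, Bessel's inequality gives $F^2\preceq2\E[aa^t\mid Y_{2\tau}]$. This proves the bound on $\E|F|^2$. By (\ref{score}) and Jensen's inequality, the symmetric matrix $B=\E[F\mid U]$ satisfies
\[
B=\Gamma-sI_n-A,\qquad B^2\preceq2A .
\]
Let $\lambda_1\geq\lambda_2\geq\cdots$ be the positive eigenvalues of $B$, or of $-B$, and let $\Pi_j$ project on the first $j$ corresponding eigenvectors. The second relation and (\ref{traces}) give $\sum_{j\leq v}\lambda_j^2\leq22\varepsilon v$. For $j>v$, the first relation gives
\[
j\lambda_j\leq|\tr\Pi_jB|\leq10\varepsilon\sqrt{jv}+(11\varepsilon j)\wedge\tr A\leq10\varepsilon\sqrt{jv}+\sqrt{11\varepsilon j\tr A}.
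\]
Summing over $j$ and both signs, $|B|^2\leq L\varepsilon\log n\,(v+\tr A)$. We conclude by taking expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{entropy}]
Let $N=\exp\sqrt{\log n}$. As $n$ is large, the constant of Lemma \ref{diffuse} satisfies $\eta\leq N^{-8}$. We claim that if $N^2\tau\leq\tau_1/2$ and $r:=\cJ(\tau)\geq1$, then
\begin{equation}\label{growth}
\cJ(N^2\tau)\geq N^6r\qquad\text{or}\qquad\cJ(N\tau)\geq N^3r/26 .
\end{equation}
Suppose that the first inequality fails. By (F1) and (F2), $\cH(N^2\tau)\leq N^6r/2$ and $\cH(N\tau)\leq N^5r/2$. Apply Lemma \ref{mixing} to $a_\tau(Y_\tau)$ with $t=N^{-2}$, and to $F(Y_{2\tau})$ with $t=2/N$. In both cases $th+R\leq3N^4r$, so
\[
\E\big|\E[a_\tau(Y_\tau)\mid Y_{N^2\tau}]\big|^2\leq\frac{8r}{N^2},\qquad
\E\big|\E[\nabla a_\tau(Y_\tau)\mid Y_{N\tau}]\big|^2\leq\frac{18r}N .
\]
Let $\bar a(y)=\E[a_\tau(Y_\tau)\mid Y_{N\tau}=y]$. Its Jacobian is $N^{-1/2}\E[\nabla a_\tau(Y_\tau)\mid Y_{N\tau}=y]$. Given $Y_{N^2\tau}$, the vector $Y_{N\tau}$ is Gaussian with covariance at most $I_n$. The Gaussian Poincar\'e inequality therefore gives $\E|\bar a(Y_{N\tau})|^2\leq26r/N^2$. By (F3),
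\[
r=N^{-1/2}\,\E\langle\bar a(Y_{N\tau}),a_{N\tau}(Y_{N\tau})\rangle\leq\sqrt{26\,r\,\cJ(N\tau)/N^3}.
\]
This proves (\ref{growth}).

Now let $\tau\leq\tau_1/2$. If $\cJ(\tau)<1$, we are done by (F1). Otherwise $\tau\geq1/(2n)$, because $\cJ(\tau)\leq2n\tau$. Iterate (\ref{growth}) as long as possible. We reach $\tau'=N^j\tau$ in $(\tau_1/(2N^2),\tau_1/2]$, with $j\leq L\sqrt{\log n}$ and
\[
26^{-j}(\tau'/\tau)^3\cJ(\tau)\leq\cJ(\tau')\leq2\cH(\tau_1)\leq6+2n/K^2 .
\]
Here we used (F3), (F4) and Lemma \ref{top}. Since $1/\tau'\leq4N^2\Lambda^6K$, we obtain
\[
\cH(\tau)\leq\cJ(\tau)\leq\Lambda^L(K^3\tau^3+Kn\tau^3).
\]
The theorem follows for $L_*$ large enough.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{design} and of Proposition \ref{sharp}}\label{proof2}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Discretization.} Let $h=c\kappa/\sqrt n$, for a small universal $c>0$. Let $\mathcal Z$ be an $h$-net of $\mathbb S$ with $\log\#\mathcal Z\leq n\log(3\sqrt n/h)$. For $t>0$, put
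\[
t'=8t/\kappa^2,\qquad K(t)=\big[\Lambda^{L_*}(t'+nt'^3)\big]^{-1}.
\]
Let $\mathcal G$ be the set of numbers $t=(ih)^2$, with $i\geq1$ an integer, such that $K(t)\geq1$. For $t\in\mathcal G$, let
\[
\mathcal Z_t=\{z\in\mathcal Z:\ \P_{z,t}(\psi=1)-\P_0(\psi=1)\geq\kappa/2\}.
\]

\textbf{One model for each subset.} Let $z$ be uniform on a nonempty subset $\mathcal B$ of $\mathcal Z_t$. Pinsker's inequality gives $\cH(t)\geq\kappa^2/2$, so $\cH(t')\geq4$ by (F2). Under $(H_{K(t)})$, Theorem \ref{entropy} would give $\cH(t')\leq2$. Hence $(H_{K(t)})$ fails for some projection and some $u\geq1$. Take for $S$ the range or the kernel of this projection, according to the more frequent sign of the deviation. Then
\begin{equation}\label{found}
\Delta_S(z)\geq K(t)\pen(S,u)
\end{equation}
on a fraction at least $e^{-u}$ of $\mathcal B$.

\textbf{The collection.} Start with $\mathcal B=\mathcal Z_t$, select such a pair $(S,u)$, remove the points satisfying (\ref{found}), and repeat until nothing is left. Each step multiplies $\#\mathcal B$ by at most $\exp(-e^{-u})$. So the selected pairs satisfy $\sum e^{-u}\leq1+\log\#\mathcal Z$. Doing this for all $t\in\mathcal G$ gives pairs $(S_m,u_m)$ with $\sum_me^{-u_m}\leq\Omega:=L(\kappa)n^2$. Set $\alpha_m=\alpha e^{-u_m}/\Omega$. Then $\sum_m\alpha_m\leq\alpha$ and
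\begin{equation}\label{weights}
\pen\Big(S_m,\log\frac8{\alpha_m\delta}\Big)\leq L(\alpha,\delta,\kappa)\log n\;\pen(S_m,u_m).
\end{equation}

\textbf{Verification.} Let $(z,\tau)$ be as in the statement. If the constants in $\bar\tau$ are large enough, $\bar\tau<1$ implies $\tau\leq1/2$ and $K(\tau)\geq1$. Choose $\tilde z\in\mathcal Z$ within $h$ of $z$, and let $t=(h\lfloor\sqrt\tau/h\rfloor)^2$. The total variation distance between $\P_{z,\tau}$ and $\P_{\tilde z,t}$ is at most $L\sqrt nh\leq\kappa/2$. Thus $t>0$, $t\in\mathcal G$ and $\tilde z\in\mathcal Z_t$. So $\tilde z$ satisfies (\ref{found}) for some $(S_m,u_m)$.

We have $|\Delta_{S_m}(z)-\Delta_{S_m}(\tilde z)|\leq2\sqrt nh\leq1$, $\pen(S_m,u_m)\geq2$ and $K(t)\geq K(\tau)\geq1$. Hence
\[
\Delta_{S_m}(z)\geq K(\tau)\pen(S_m,u_m)/2 .
\]
Finally $1/K(\tau)\leq L(\kappa)\Lambda^{L_*}(\tau+n\tau^3)$. With (\ref{weights}), this gives (\ref{cover}) at $(z,\bar\tau)$.
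\end{proof}

\begin{proof}[Proof of Theorem \ref{design}]
For each ${\bf X}$, apply Theorem \ref{main} to $\psi_{\bf X}=\psi(\cdot,{\bf X})$, with $\kappa=1/2$ and with $\delta/4$ in place of $\delta$. The collection depends on ${\bf X}$ only through the subsets $\mathcal Z_t$ of the finite set $\mathcal Z$. It can therefore be chosen measurably.

We may assume $\sqrt\tau\leq\delta/8$, since otherwise the statement is empty for $L(\alpha,\delta)$ large. Write ${\bf X}\theta=\sqrt\tau\,G$, where $G\sim\gamma$, and let $z=\sqrt nG/|G|$. Under $\P_{\Sigma,\theta}$, the law of ${\bf Y}$ given ${\bf X}$ is $\mathcal N(\sqrt\tau G,(1-\tau)I_n)$. Its total variation distance to $\P_{z,\tau}$ is at most $\sqrt\tau\,\big||G|-\sqrt n\big|/\sqrt{2\pi(1-\tau)}$. The expectation of this bound is at most $\sqrt\tau$. Hence
\[
\E\big[\P_0(\psi_{\bf X}=1)+\P_{z,\tau}(\psi_{\bf X}=0)\big]\leq\delta/4 .
\]
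By Markov's inequality, $\P_{z,\tau}(\psi_{\bf X}=1)-\P_0(\psi_{\bf X}=1)\geq1/2$ with probability at least $1-\delta/2$.

Now generate the data with coefficients $\lambda\theta$ and strength $\tau_2$. Given ${\bf X}$, the signal has direction $z$ and strength at least $\tau_2(1\wedge|G|^2/n)$. This is at least $\tau_2/L(\delta)$ with probability at least $1-\delta/4$. On the intersection of the two events, Theorem \ref{main} provides an index $m$ such that $\phi_m$ has conditional power at least $1-\delta/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
\textbf{Gaussian errors.} Reject when the scale invariant statistic $n\sum_iY_i^3/|Y|^3$ exceeds its null $(1-\alpha)$-quantile. Since $\sum_i\xi_i^3$ is centered with variance $15n$, this quantile is at most $L(\alpha)$. Let $z\in\cC_k\cap\mathbb S$ and $x=n\tau$. Under $\P_{z,\tau}$, we have $\E|Y|^2=n$ and
\[
\E\sum_iY_i^3\geq\frac{x^{3/2}}{2\sqrt k}-3k^{1/6}\sqrt x,\qquad
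\var\Big(\sum_iY_i^3\Big)\leq L\Big(\frac{x^2}k+n\Big).
\]
If $x\geq M(nk)^{1/3}$ with $M\geq1$, then $x^{3/2}/\sqrt k$ is at least $\sqrt M$ times each of $\sqrt n$, $k^{1/6}\sqrt x$ and $x/\sqrt k$. For $M=L(\alpha,\delta)$, the inequalities of Chebyshev and Markov show that the power is at least $1-\delta$.

\textbf{Subgaussian errors.} Let $f_1,\ldots,f_n$ be i.i.d., equal to $2$ with probability $k/(6n)$, to $-1$ with probability $k/(3n)$, and to $0$ otherwise. The sums $\sum f_i$, $\sum f_i^2$ and $\sum f_i^3$ have means $0$, $k$ and $k$, and variances at most $Lk$. So, with probability at least $1-Lk^{-1/3}$, we have $f\in\cC_k$ and $|f|^2\geq k/2$. With $\sigma=1$, the strength is then at least $k/(3n)$.

On the other hand, $f+\xi$ has i.i.d.\ centered coordinates of variance $1+k/n$. By Hoeffding's lemma, $\E e^{\lambda(f_i+\xi_i)}\leq e^{2\lambda^2}$. So $f+\xi$ follows the null hypothesis, with $\sigma^2=1+k/n$ and errors in $\cE(\varsigma_0)$. The power of a level $\alpha$ test, averaged over $f$, is thus at most $\alpha$. If it were at least $1-\delta$ on the event above, we would get $(1-\delta)(1-Lk^{-1/3})\leq\alpha$. This is false for $k\geq L(\alpha,\delta)$.
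\end{proof}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{single}]
By scale invariance we may use (\ref{normal}), with $\tau=0$ under the null hypothesis. Since $\Delta_S\leq n$, we may assume $u\leq n/L_0$ in both parts. Let $A=\Pi_S-(D/n)I_n$. Then $\Delta_S(y)=n\,y^tAy/|y|^2$, $\tr A=0$, $|A|^2\leq d_S$ and $\|A\|\leq1$. Moreover,
\[
A^2=\Big(1-\frac{2D}n\Big)A+\frac Dn\Big(1-\frac Dn\Big)I_n,
\]
so $|Az|^2\leq|\Delta_S(z)|+d_S$.

Put $x=\tau\Delta_S(z)\geq0$. Apply (\ref{HW}) to $I_n$ and $A$ and, when $\tau>0$, also to $zz^t$ and $(Az)(Az)^t$. Outside an event of probability $8e^{-u}$, or $4e^{-u}$ when $\tau=0$, we get
\[
\big||Y|^2-n\big|\leq L(\varsigma)(\sqrt{nu}+u),\qquad
|Y^tAY-x|\leq L(\varsigma)\big(\pen(S,u)+\sqrt{xu}\big).
\]
For $L_0$ large, the first bound gives $n/2\leq|Y|^2\leq2n$. If $\tau=0$, the second then gives $\Delta_S(Y)<L_0\pen(S,u)$. If $x\geq L_1\pen(S,u)$ with $L_1$ large, it gives $\Delta_S(Y)\geq x/4\geq L_0\pen(S,u)$.
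\end{proof}

\end{document}
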